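# Provable subsampling for minimum-similarity diversification

Claude

*Autonomous unpublished manuscript*

**Abstract** A simple way to select $k$ relevant and mutually dissimilar items from a very large collection is to solve the problem on many random samples, pool the solutions, and solve it once more on the pool. This scheme has been proposed, without a guarantee, for minimizing the sum of pairwise similarities plus a non-negative relevance loss. In this paper we determine its worst-case behaviour for positive semidefinite similarities with values in $[0,1]$ and unit diagonal. We assume that each sample holds more than $k$ and at most $n/16$ of the $n$ items, and that the samples cover an optimal solution, as a random partition always does. If all items are equally relevant, the expected cost is at most $(\frac43+\epsilon)\mathit{OPT}+\mathcal O(k/\epsilon)$. With general relevance scores the scheme can lose a factor of order $\sqrt k$ with respect to $\mathit{OPT}+k$, and this is tight. Solving each sample for $\mathcal O(\log k)$ values of the relevance weight restores the first guarantee. Finally, for samples of size $\sqrt n$ and large $n$, no method that processes the samples separately and keeps a vanishing fraction of each can improve the factor $\frac43$, whatever its running time. Our analysis rests on a dimension-free concentration bound for the solution of the convex relaxation on a random sample.

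**Keywords** Diversification · Subsampling · Composable core-sets · Quadratic programming

## 1 Introduction

In this paper we study *minimum-similarity diversification* on collections that are too large to be optimized over at once. Given $n$ items, we seek $k$ of them that minimize the sum of their pairwise similarities plus a penalty for low relevance. Ordozgoiti et al. (2022) showed that this problem has no multiplicative approximation unless P = NP. By rounding a convex quadratic program, they obtained solutions of cost at most $1.73(1+\epsilon)(\mathit{OPT}+k)$.

For large inputs they suggested a heuristic: draw many random samples of, say, $\sqrt n$ items, select $k$ items from each, and run the algorithm on the union of the selections. On their largest dataset this was ten times faster, at a loss of about 5%. They did not analyze it. We therefore ask: *how much can subsampling lose, and could a different way of summarizing the samples lose less?*

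*Diversifying with a partial view* Whether an item is redundant depends on the other selected items, and a small sample contains almost none of those. The next example shows that any positive answer must exploit the randomness of the samples.

**Example 1** Let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal, and consider $k$ groups of $r$ items under cosine similarity. Group $j$ contains one special item $\mathbf e_j$ and $r-1$ ordinary items $\frac12(\mathbf e_0+\mathbf e_j)+\frac1{\sqrt2}\mathbf p$, where each item has its own new orthogonal unit vector $\mathbf p$. The special items form a solution of cost $0$. Inside a group, however, all similarities equal $\frac12$. If we solve each group separately, breaking ties at random, and $r\gg k^2$, we are likely to discard every special item. Any $k$ of the remaining items cost at least $k(k-1)/4$.

Random samples behave differently. We represent items by unit vectors and show that, on different samples, the relaxed solutions add up to nearly the same vector. All samples thus judge items by nearly the same standard, which lets us replace the discarded part of an optimal solution at a controlled cost.

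**Contributions** Under the assumptions of Sect. 3, we prove the following.

- For equally relevant items, subsampling has expected cost at most $\frac43\mathit{OPT}+\mathcal O\big(\sqrt{k(\mathit{OPT}+k)}\big)$ (Theorem 1).
- For general relevance scores, the worst-case ratio of its cost to $\mathit{OPT}+k$ is $\Theta(\sqrt k)$ (Theorem 2).
- A variant that keeps $\mathcal O(k\log k)$ items per sample attains the first bound for all non-negative relevance losses (Theorem 3).
- For small samples, such as those of size $\sqrt n$ with $n$ large, every method that separately keeps a vanishing fraction of each sample must lose the factor $\frac43$. An additive term of order $k$ is also unavoidable (Theorem 4).

We review related work in Sect. 2 and define the scheme in Sect. 3. Section 4 contains the main analysis, Sect. 5 treats the relevance term, and Sect. 6 gives the lower bounds. We conclude in Sect. 7.

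## 2 Related work

*Minimum-similarity diversification* The problem, the algorithm and the subsampling heuristic are due to Ordozgoiti et al. (2022). When the whole input is available, pipage or dependent rounding (Ageev and Sviridenko 2004; Srinivasan 2001) of their relaxation yields cost at most $\mathit{OPT}+k$. The factor $\frac43$ is therefore the price of subsampling alone.

*Composable core-sets* Indyk et al. (2014) introduced composable core-sets for diversity and coverage maximization, and Mirzasoleiman et al. (2016) studied the merging of greedy solutions for submodular maximization. Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) obtained constant factors by partitioning at random. Random partitions have since been used to maximize sums of distances (Zadeh et al. 2017; Epasto et al. 2019), also with a submodular relevance term (Ghadiri and Schmidt 2019), and for matching and vertex cover (Assadi and Khanna 2017). Böther et al. (2024) study distributed maximization of utility minus pairwise similarity.

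We are not aware of a core-set guarantee for our minimization objective. It can be turned into a submodular maximization problem by a shift of order $k^2$, but a constant-factor guarantee then permits an error of order $k^2$, even when $\mathit{OPT}=0$.

*Techniques* We borrow several ideas. Splitting the optimum into kept and discarded items is standard in the works above. Deriving concentration from stability goes back to Efron and Stein (1981); see also Bousquet and Elisseeff (2002). The completion of a square that produces $\frac43$ is a vector analogue of the price-of-anarchy argument for affine congestion costs (Roughgarden and Tardos 2002; Correa et al. 2008). Reweighting relevance against diversity appears in Borodin et al. (2017). Hiding useful items among indistinguishable ones, with the help of a random rotation, appears in Indyk et al. (2020).

## 3 Problem statement

*Notation* Items are indexed by $[n]$, and sets are identified with their indicator vectors $\mathbf 1_S$. All constants hidden by $\mathcal O(\cdot)$ are absolute, and we do not optimize them. Proofs omitted from the main text appear in the appendix.

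**Problem 1** (MinSumSim) We are given a positive semidefinite matrix $(\sigma_{il})\in[0,1]^{n\times n}$ with unit diagonal, relevance losses $\rho_i\ge0$, a weight $\lambda\ge0$ and an integer $k\ge2$. With $c_i=\lambda\rho_i$, find a set $S$ of $k$ items that minimizes
$$\operatorname{cost}(S)=\sum_{i\in S}c_i+\sum_{i\in S}\sum_{l\in S\setminus\{i\}}\sigma_{il}.$$

Choose unit vectors with $\langle\mathbf v_i,\mathbf v_l\rangle=\sigma_{il}$. For $\mathbf x\in\mathbb R^n$ and $\gamma>0$ write
$$\mathbf v(\mathbf x)=\sum_ix_i\mathbf v_i,\qquad c(\mathbf x)=\sum_ix_ic_i,\qquad f_\gamma(\mathbf x)=\gamma\|\mathbf v(\mathbf x)\|^2+c(\mathbf x).$$
Let $f=f_1$, so that $f(S)=\operatorname{cost}(S)+k$ whenever $|S|=k$. We fix an optimal solution $S^*$ and put
$$\mathbf u=\mathbf v(S^*),\qquad F=\mathit{OPT}+k=\|\mathbf u\|^2+c(S^*).$$
Note that $k\le\sqrt{kF}$. Since similarities are non-negative, expanding the square gives
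$$\|\mathbf v(\mathbf w)\|\le\|\mathbf u\|\le\sqrt F\quad\text{for all }\mathbf w\in[-1,1]^n\text{ supported on }S^*.\tag{1}$$

*The base algorithm* For $|A|\ge k$, let $P_A$ be the set of vectors in $[0,1]^n$ that are supported on $A$ and sum to $k$. The procedure $\mathrm{Solve}(A,\gamma)$ computes any minimizer $\mathbf z$ of $f_\gamma$ over $P_A$. It selects each item $i$ independently with probability $z_i$, and repeats until exactly $k$ items are selected. It may also draw several such sets and return the one with the smallest $f_\gamma$. This is the algorithm of Ordozgoiti et al. (2022) with $\lambda$ replaced by $\lambda/\gamma$.

*Sampling* Throughout, the sample size $r$ satisfies $k<r\le n/16$. The samples $A_1,\dots,A_m$ are drawn in one of two ways.

- *Shuffled.* A uniformly random ordering of the items is cut into $m=\lceil n/r\rceil$ consecutive blocks of size $r$. The last block consists of the last $r$ items and may overlap its predecessor.
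- *Independent.* The samples are independent uniform $r$-subsets, and $m\ge\frac nr\ln\frac k\delta$ for some $\delta\le\frac12$.

Let $\mathcal C$ be the event that every item of $S^*$ lies in some sample. It is certain in the first model. In the second, its probability is at least $1-k(1-r/n)^m\ge1-\delta$.

*The scheme* Given a finite set $\Gamma$ of positive weights, $\mathrm{Subsample}(\Gamma)$ forms the pool
$$U=\bigcup_{\gamma\in\Gamma}\bigcup_{j=1}^m\mathrm{Solve}(A_j,\gamma)$$
and returns $\hat S=\mathrm{Solve}(U,1)$. The original heuristic is $\mathrm{Subsample}(\{1\})$.

## 4 Stability, exchange and analysis

Our goal is to exhibit a cheap fractional solution supported on the pool.

*Outline of the analysis* We fix a weight $\gamma$ and proceed as follows.

- In Sect. 4.1 we describe the output on a single sample.
- In Sect. 4.2 we show that different samples have similar relaxed solutions.
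- In Sect. 4.3 we exchange the discarded items of $S^*$ for items in the pool.
- In Sect. 4.4 we derive the approximation guarantee.

### 4.1 Solving a single sample

By strict convexity of the squared norm, all minimizers $\mathbf z$ of $f_\gamma$ over $P_A$ have the same vector $\mathbf s(A)=\mathbf v(\mathbf z)$. We call $g_i=2\gamma\langle\mathbf s(A),\mathbf v_i\rangle+c_i$ the *score* of item $i$ in $A$.

**Lemma 1** *Let $S=\mathrm{Solve}(A,\gamma)$. Then*

1. *$g_i\le g_l$ for all $i\in S$ and $l\in A\setminus S$;*
2. *$f_\gamma(S)=\min_{P_A}f_\gamma+\gamma\|\mathbf v(S)-\mathbf s(A)\|^2$;*
3. *$\mathbb E\|\mathbf v(S)-\mathbf s(A)\|^2\le4k$.*

Applied to the last step of the scheme, the lemma gives
$$\mathbb E[\operatorname{cost}(\hat S)\mid\mathcal C]\le\mathbb E\big[\min\nolimits_{P_U}f\mid\mathcal C\big]+3k.\tag{2}$$

### 4.2 Concentration of the relaxed solution

The influence of an item on $\mathbf s(A)$ is bounded by the weight it receives, however large the relevance losses are.

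**Lemma 2** *Let $|A|>k$ and let $\mathbf z$ minimize $f_\gamma$ over $P_A$. For every $i\in A$,*
$$\|\mathbf s(A)-\mathbf s(A\setminus\{i\})\|^2\le2z_i^2.$$

**Proof** Let $\mathbf z'$ be a minimizer for $A'=A\setminus\{i\}$, and write $\mathbf s=\mathbf v(\mathbf z)$ and $\mathbf s'=\mathbf v(\mathbf z')$. Since $\sum_{l\in A'}(z'_l-z_l)=z_i$, there is a vector $\mathbf w$ supported on $A'$ with $0\le w_l\le\max(z'_l-z_l,0)$ and $\sum_lw_l=z_i$. Put $\mathbf h=z_i\mathbf 1_{\{i\}}-\mathbf w$.

Every coordinate of $\mathbf z-\mathbf h$ and of $\mathbf z'+\mathbf h$ lies between the corresponding coordinates of $\mathbf z$ and $\mathbf z'$. Hence $\mathbf z-\mathbf h\in P_{A'}$ and $\mathbf z'+\mathbf h\in P_A$. With $\mathbf q=\mathbf z-\mathbf h-\mathbf z'$, first-order optimality of $\mathbf z'$ and of $\mathbf z$ gives
$$2\gamma\langle\mathbf s',\mathbf v(\mathbf q)\rangle+c(\mathbf q)\ge0\ge2\gamma\langle\mathbf s,\mathbf v(\mathbf q)\rangle+c(\mathbf q).$$
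Thus $\langle\mathbf s-\mathbf s',\mathbf s-\mathbf s'-\mathbf v(\mathbf h)\rangle\le0$, which implies $\|\mathbf s-\mathbf s'\|\le\|\mathbf v(\mathbf h)\|$. Finally, $\langle\mathbf v_i,\mathbf v(\mathbf w)\rangle\ge0$ yields $\|\mathbf v(\mathbf h)\|^2\le z_i^2+\|\mathbf v(\mathbf w)\|^2\le2z_i^2$. $\square$

From now on, $B$ denotes a uniformly random subset of $[n]$ of size $r-1$, and $\bar{\mathbf s}=\mathbb E[\mathbf s(B)]$. The norm of $\mathbf s(B)$ can be as large as $k$, but its fluctuations are much smaller.

**Lemma 3** $\ \mathbb E\|\mathbf s(B)-\bar{\mathbf s}\|^2\le2k$.

**Proof** Obtain $B'$ from $B$ by swapping a random member with a random non-member. On $t$-subsets of $[n]$ this Markov chain has spectral gap $n/(t(n-t))\ge1/t$ (Diaconis and Shahshahani 1987). Its Poincaré inequality, applied to each coordinate with $t=r-1$, gives
$$\mathbb E\|\mathbf s(B)-\bar{\mathbf s}\|^2\le\frac{r-1}2\,\mathbb E\|\mathbf s(B)-\mathbf s(B')\|^2.$$
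The pair $(B,B')$ is distributed as $(A\setminus\{i\},A\setminus\{l\})$, where $A$ is a uniform $r$-subset and $i,l$ are distinct random members of $A$. The right-hand side therefore equals
$$\mathbb E\,\frac1{2r}\sum_{i,l\in A}\|\mathbf s(A\setminus\{i\})-\mathbf s(A\setminus\{l\})\|^2.$$
The quantity inside the expectation is the sum of squared distances from the $r$ vectors $\mathbf s(A\setminus\{i\})$ to their average. It is at most the sum of their squared distances to $\mathbf s(A)$, which by Lemma 2 is at most $2\sum_iz_i^2\le2k$. $\square$

### 4.3 Replacing the discarded items

Write $\mathbf s_j=\mathbf s(A_j)$ and $S_j=\mathrm{Solve}(A_j,\gamma)$. Let $H_j$ be the set of items of $S^*$ whose first appearance is in $A_j$. We define
$$D_j=\|\mathbf s_j-\bar{\mathbf s}\|+\|\mathbf v(S_j)-\mathbf s_j\|,\qquad\omega_j=\frac{|H_j|}{k-|A_j\cap S^*|+1},$$
and collect the errors in
$$V=\sum_j\omega_jD_j^2,\qquad T=\sum_j\sum_{i\in H_j}|\langle\mathbf s_j-\bar{\mathbf s},\mathbf v_i\rangle|,\qquad Z_\gamma=11\sqrt{VF}+14V+4T.$$

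**Lemma 4** *For every $\gamma>0$ we have $\mathbb E[V]\le48k$ and $\mathbb E[T]\le5\sqrt{kF}$. Consequently, $\mathbb E[Z_\gamma\mid\mathcal C]=\mathcal O(\sqrt{kF})$.*

The rest of this subsection is deterministic. Suppose that $\mathcal C$ holds, that $U$ contains every $S_j$, and that the set $R=S^*\setminus U$ of discarded items is non-empty. The sets $R_j=R\cap H_j$ partition $R$. We spread the weight of $R_j$ evenly over $S_j\setminus S^*$, by setting
$$\theta_j=\frac{|R_j|}{|S_j\setminus S^*|},\qquad\theta=\sum_j\theta_j,\qquad\mathbf x=\mathbf 1_{S^*\cap U}+\sum_j\theta_j\mathbf 1_{S_j\setminus S^*}.$$
Since $|S_j\setminus S^*|\ge k-|S^*\cap U|=|R|$, we have $|R|/k\le\theta\le1$, and so $\mathbf x\in P_U$. If $R_j\neq\emptyset$, then $S_j$ misses an item of $A_j\cap S^*$. Hence, for all $j$,
$$\theta_j\le\frac{|R_j|}{k-|A_j\cap S^*|+1}\le\omega_j.\tag{3}$$

**Lemma 5** *Let $\Delta=c(\mathbf x)-c(S^*)$. Then*
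$$-c(S^*)\le\Delta\le2\gamma\sum_j\langle\mathbf s_j,\mathbf v(R_j)\rangle\tag{4}$$
*and*
$$f(\mathbf x)\le\frac43\|\mathbf u\|^2+c(S^*)+\Big(1-\frac{2\theta}\gamma\Big)\Delta+\sqrt\theta\,Z_\gamma.\tag{5}$$

**Proof** Put $\mathbf d_j=\theta_j\mathbf v(S_j\setminus S^*)-\mathbf v(R_j)$ and $\mathbf d=\sum_j\mathbf d_j$, so that $\mathbf v(\mathbf x)=\mathbf u+\mathbf d$. In sample $j$ we move weight from unselected to selected items, which by Lemma 1 does not increase the total score. Summing over $j$,
$$\Delta+2\gamma G\le0,\qquad\text{where }G=\sum_j\langle\mathbf s_j,\mathbf d_j\rangle.\tag{6}$$
As similarities and losses are non-negative, (4) follows.

Next, let $\mathbf w=\mathbf 1_R+\sum_j\theta_j\mathbf 1_{S_j\cap S^*}$. This vector is supported on $S^*$ and has entries in $[0,1]$. Set $\mathbf b=\mathbf v(\mathbf w)$ and $\mathbf y=\sum_j\theta_j\mathbf v(S_j)$. Then $\mathbf y=\mathbf b+\mathbf d$, and expanding both sides shows that
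$$\|\mathbf u+\mathbf d\|^2=\|\mathbf u\|^2+2\langle\mathbf u-2\mathbf b,\mathbf d\rangle-3\|\mathbf d\|^2+4\langle\mathbf y,\mathbf d\rangle.\tag{7}$$
By (1), both $\|\mathbf u-2\mathbf b\|$ and $\|\mathbf b\|$ are at most $\|\mathbf u\|$.

We now show that $\langle\mathbf y,\mathbf d\rangle$ is close to $\theta G$. Let $\nu=\sqrt{\theta V}$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_j\theta_jD_j\le\nu,\qquad\theta\sum_j\theta_jD_j^2\le\nu^2.$$
In particular $\|\mathbf y-\theta\bar{\mathbf s}\|\le\nu$, and so $\|\theta\bar{\mathbf s}\|\le\sqrt F+\|\mathbf d\|+\nu$. We use the identities
$$\langle\mathbf y,\mathbf d\rangle-\theta G=\langle\mathbf y-\theta\bar{\mathbf s},\mathbf d\rangle-\theta\sum_j\langle\mathbf s_j-\bar{\mathbf s},\mathbf d_j\rangle,\tag{8}$$
$$\mathbf d_j=\theta_j\big(\mathbf v(S_j)-\bar{\mathbf s}\big)+\theta_j\bar{\mathbf s}-\theta_j\mathbf v(S_j\cap S^*)-\mathbf v(R_j).$$
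The first term on the right of (8) is at most $\nu\|\mathbf d\|$. The contributions of the four parts of $\mathbf d_j$ to the second term are bounded in absolute value by
$$\nu^2,\qquad\nu\big(\sqrt F+\|\mathbf d\|+\nu\big),\qquad\nu\sqrt F,\qquad\theta T,$$
respectively, where the third bound uses (1). Therefore
$$\langle\mathbf y,\mathbf d\rangle\le\theta G+2\nu\|\mathbf d\|+2\nu\sqrt F+2\nu^2+\theta T.$$
We substitute this into (7) and apply $2at-3t^2\le a^2/3$ with $a=\|\mathbf u\|+4\nu$ and $t=\|\mathbf d\|$:
$$
\begin{aligned}
\|\mathbf v(\mathbf x)\|^2&\le\|\mathbf u\|^2+\tfrac13(\|\mathbf u\|+4\nu)^2+4\theta G+8\nu\sqrt F+8\nu^2+4\theta T\\
&\le\tfrac43\|\mathbf u\|^2+4\theta G+11\nu\sqrt F+14\nu^2+4\theta T.
\end{aligned}
$$
Since $\theta\le1$, the last three terms sum to at most $\sqrt\theta Z_\gamma$. By (6), $4\theta G\le-2\theta\Delta/\gamma$. Adding $c(\mathbf x)=c(S^*)+\Delta$ proves (5). $\square$

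### 4.4 Approximation guarantees

**Theorem 1** *In either sampling model, the output of $\mathrm{Subsample}(\{1\})$ satisfies*
$$\mathbb E[\operatorname{cost}(\hat S)\mid\mathcal C]\le\frac43\mathit{OPT}+k\big(\max_ic_i-\min_ic_i\big)+\mathcal O\big(\sqrt{k(\mathit{OPT}+k)}\big).$$
*In particular, if $\lambda=0$ or all items are equally relevant, the bound is at most $(\frac43+\epsilon)\mathit{OPT}+\mathcal O(k/\epsilon)$ for every $\epsilon\in(0,1]$.*

**Proof** If $R=\emptyset$, then $\min_{P_U}f\le F$. Otherwise we apply (5) with $\gamma=1$, noting that $|1-2\theta|\le1$ and $|\Delta|\le k(\max_ic_i-\min_ic_i)$. The first claim follows from Lemma 4 and (2). The second follows from $C\sqrt{kF}\le\epsilon F+C^2k/(4\epsilon)$. $\square$

## 5 Handling the relevance term

The similarity term can be of order $k^2$, so it is natural for the losses $c_i$ to be of order $k$. Theorem 1 says little in that range, and the scheme can indeed fail there.

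**Theorem 2** *Consider $\mathrm{Subsample}(\{1\})$ in either sampling model.*

1. *On every instance,*
$$\mathbb E[\operatorname{cost}(\hat S)\mid\mathcal C]\le2\,\mathit{OPT}+\mathcal O\big(k\sqrt{\mathit{OPT}+k}\big)=\mathcal O\big(\sqrt k\,(\mathit{OPT}+k)\big).$$
2. *If $r\ge8$, then for every integer $1\le\beta\le k$ there is an instance with $\mathit{OPT}\le\beta^2$ on which $\operatorname{cost}(\hat S)\ge\beta k/4$ with probability at least $1-m(kr/n)^2$.*

Take $\beta=\lfloor\sqrt k\rfloor$ and shuffled samples of size $\lceil\sqrt n\rceil$, with $n$ large. The two parts then show that the worst-case ratio of the expected cost to $\mathit{OPT}+k$ is $\Theta(\sqrt k)$.

Inequality (5) points to the cause. A sample weighs relevance as if it had to supply all $k$ items, whereas its selection is only needed to fill a fraction $\theta$ of the solution. Scaling a solution by $\theta$ scales its relevance loss by $\theta$ and its similarity term by $\theta^2$. The appropriate weight is $\gamma\approx2\theta$, which cancels the term in $\Delta$. Since $\theta$ is unknown, we try a geometric sequence of weights:
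$$\Gamma_k=\big\{2(6/7)^t:\ t=0,1,\dots,\lceil\log_{7/6}k\rceil\big\}.$$

**Theorem 3** *In either sampling model and on every instance of Problem 1, $\mathrm{Subsample}(\Gamma_k)$ keeps $\mathcal O(k\log k)$ items per sample and satisfies*
$$\mathbb E[\operatorname{cost}(\hat S)\mid\mathcal C]\le\frac43\mathit{OPT}+\mathcal O\big(\sqrt{k(\mathit{OPT}+k)}\big).$$

**Proof** Let $\mathcal B$ be the event that $|A_j\cap S^*|-1>k/8$ for some $j$ with $H_j\ne\emptyset$. Given $i\in H_j$, the rest of $A_j$ is a uniform $(r-1)$-subset of $[n]\setminus\{i\}$ (see the proof of Lemma 4). So $X=|A_j\cap S^*|-1$ is hypergeometric, with mean at most $k/16$. Convex functions of a hypergeometric variable have expectation at most that for the corresponding binomial (Hoeffding 1963, Theorem 4), whence $\mathbb E[2^X]\le e^{k/16}$. Markov's inequality and a union bound over $i\in S^*$ give $\mathbb P[\mathcal B]\le k(e/4)^{k/16}$.

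Assume $\mathcal C$. If $R=S^*\setminus U$ is empty, then $\min_{P_U}f\le F$. Otherwise, choose $\gamma\in\Gamma_k$ with
$$\frac67\cdot\frac{2|R|}k<\gamma\le\frac{2|R|}k,$$
and build $\mathbf x$ from the selections made with this weight. Lemma 5 is deterministic, so it applies although $\gamma$ depends on the samples.

If $\mathcal B$ does not occur, (3) gives $|R|/k\le\theta\le\frac87|R|/k$. Hence $1\le2\theta/\gamma\le\frac43$. It follows that $\theta\le\gamma$ and, by (4), that $(1-2\theta/\gamma)\Delta\le c(S^*)/3$. Inequality (5) becomes
$$f(\mathbf x)\le\tfrac43F+\sqrt\gamma\,Z_\gamma.$$
If $\mathcal B$ occurs, we use $\|\mathbf v(\mathbf x)\|^2\le k^2$ and, from (4), $\Delta\le2\gamma k^2\le4k^2$. These give $f(\mathbf x)\le F+5k^2$.

In all cases,
$$\min_{P_U}f\le\frac43F+\sum_{\gamma\in\Gamma_k}\sqrt\gamma\,Z_\gamma+5k^2\,\mathbb 1[\mathcal B].$$
The geometric sum $\sum_{\gamma\in\Gamma_k}\sqrt\gamma$ is $\mathcal O(1)$, and so is $k^3(e/4)^{k/16}$. Since $\mathbb P[\mathcal C]\ge\frac12$, Lemma 4 and (2) complete the proof. $\square$

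**Scalability** The scheme solves $m|\Gamma_k|$ independent programs on $r$ items, and one program on at most $mk|\Gamma_k|$ items. Take shuffled samples and $r=\lceil\sqrt{nk|\Gamma_k|}\rceil$, assuming that this is at most $n/16$. Then every program involves $\mathcal O(\sqrt{nk\log k})$ items. As with other randomized core-sets, this gives a two-round MapReduce algorithm, and a one-pass algorithm for randomly ordered streams of known length, with that many items in memory.

## 6 The limits of subsampling

One might hope to do better by keeping more items, or by choosing them more cleverly. We define a *selection rule of size $\ell$* to be any procedure, possibly randomized, that inspects the items of one sample, including their coordinates, and keeps at most $\ell$ of them. It may use unlimited time and may differ between samples. As before, $U$ is the union of the kept items.

**Theorem 4** *Let $k$ be a multiple of $3$, and let $\eta=m\big(k\ell/n+(kr/n)^2\big)$. In either sampling model and for every selection rule of size $\ell$, there are two instances with cosine similarity and $\lambda=0$ that have the following properties.*

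1. *On the first, $\mathit{OPT}\le k^2/4-k/2$, but with probability at least $1-\eta$ every $k$-subset of $U$ costs at least $k^2/3-k/2$.*
2. *On the second, $\mathit{OPT}=0$, but with probability at least $1-\eta$ every $k$-subset of $U$ costs $k-1$.*

For fixed $k$ and $m=\mathcal O(\frac nr\log k)$, we have $\eta\to0$ whenever $\ell/r\to0$ and $r/n\to0$. This includes $r=\lceil\sqrt n\rceil$ with $\ell$ any function of $k$. In this regime no method can guarantee $\alpha\,\mathit{OPT}+o(k^2)$ with $\alpha<\frac43$, nor $\alpha\,\mathit{OPT}+o(k)$ with any $\alpha$.

**Proof** Each item consists of a shared part, determined by its type, and a private orthogonal component that makes it a unit vector. The similarity of two distinct items is then the inner product of their shared parts. The first instance has three types.

| Type | Number | Shared part | Sim. to visible | Sim. to hidden | Sim. to decoy |
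|---|---|---|---|---|---|
| visible | $2k/3$ | $(\sqrt{3/8},\,0)$ | $3/8$ | $0$ | $1/4$ |
| hidden | $k/3$ | $(0,\,\sqrt{3/4})$ | $0$ | $3/4$ | $1/2$ |
| decoy | $n-k$ | $(\sqrt{1/6},\,\sqrt{1/3})$ | $1/4$ | $1/2$ | $1/2$ |

The visible and hidden items together cost $k^2/4-k/2$. A set of $p$ visible items and $k-p$ decoys costs at least
$$\frac38p^2+\frac12p(k-p)+\frac12(k-p)^2-\frac k2=\frac{k^2}3+\frac38\Big(p-\frac{2k}3\Big)^2-\frac k2.$$

The second instance has $k$ orthonormal hidden items $\mathbf e_1,\dots,\mathbf e_k$, and $n-k$ decoys with shared part $\frac1k\sum_i\mathbf e_i$. The hidden items cost $0$. A decoy has similarity $1/k$ to every other item, so any $k$ decoys cost $k-1$.

It remains to show, for both instances, that $U$ is unlikely to contain a hidden item. Label the items by a uniformly random permutation, and apply one uniformly random orthogonal transformation to all vectors. A given sample contains two or more non-decoys with probability at most $(kr/n)^2$. It consists of one hidden item and $r-1$ decoys with probability at most $kr/n$.

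Condition on the latter event. The position of the hidden item in the sample is uniform. All similarities between distinct items of the sample are equal, so its Gram matrix does not depend on that position. After the random transformation, the joint distribution of the vectors depends only on their Gram matrix. The input of the rule is therefore independent of the position, and the hidden item is kept with probability at most $\ell/r$.

By a union bound over the samples, $U$ contains a hidden item with probability at most $\eta$. By averaging, the same bound holds for some fixed labelling and transformation. $\square$

## 7 Conclusions

We have analyzed subsampling for minimum-similarity diversification. For small samples summarized separately by few of their items, the best possible factor is $\frac43$, up to an additive term that is of lower order when $\mathit{OPT}\gg k$. The existing heuristic attains it when items are equally relevant. In general it can lose a factor of order $\sqrt k$, which is avoided by solving each sample for logarithmically many relevance weights.

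Our results are theoretical, and an experimental evaluation of the new variant remains to be done. It would also be interesting to know whether $\mathcal O(k)$ items per sample suffice in Theorem 3, whether its additive term can be reduced to $\mathcal O(k)$, and how much can be gained from further rounds of communication.

## Appendix

**Proof of Lemma 1** Let $\mathbf z$ be the minimizer computed by Solve. The scores are the partial derivatives of $f_\gamma$ at $\mathbf z$. By the Karush–Kuhn–Tucker conditions there is a threshold $\tau$ such that, for $i\in A$, we have $g_i\le\tau$ if $z_i>0$ and $g_i\ge\tau$ if $z_i<1$. Selected items have $z_i>0$ and unselected items have $z_i<1$, which proves part 1.

Since $f_\gamma$ is quadratic,
$$f_\gamma(S)=f_\gamma(\mathbf z)+\sum_{i\in A}g_i(\mathbf 1_S-\mathbf z)_i+\gamma\|\mathbf v(S)-\mathbf s(A)\|^2.$$
The vector $\mathbf 1_S-\mathbf z$ sums to zero and is supported on the fractional coordinates of $\mathbf z$, where $g_i=\tau$. The middle term vanishes, which proves part 2.

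By part 2, taking the best of several roundings can only decrease $\|\mathbf v(S)-\mathbf s(A)\|$. It thus suffices to prove part 3 for one feasible rounding. Let $X$ be the set produced by independent rounding without conditioning. Then
$$\mathbb E\|\mathbf v(X)-\mathbf s(A)\|^2=\mathbb E\big[(|X|-k)^2\big]=\sum_iz_i(1-z_i)\le k.$$
By Efron's monotonicity theorem, the law of independent Bernoulli variables conditioned on their sum is stochastically increasing in that sum (Efron 1965). By Strassen's theorem (Strassen 1965), applied for each value of $|X|$, we can couple $X$ and $S$ so that one always contains the other. Then $\|\mathbf v(S)-\mathbf v(X)\|\le\big||X|-k\big|$. The triangle inequality in $L^2$ gives $\mathbb E\|\mathbf v(S)-\mathbf s(A)\|^2\le(2\sqrt k)^2$. $\square$

**Proof of Lemma 4** Fix $i\in S^*$. In the shuffled model, the event $i\in H_j$ depends only on the position of $i$ in the ordering. In the independent model, it is the intersection of $\{i\in A_j\}$ with an event about earlier samples. In both cases, given $i\in H_j$, the sample $A_j$ is distributed as $B\cup\{i\}$ given $i\notin B$. The events $i\in H_j$ are disjoint, so for every non-negative function $\xi$,
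$$\mathbb E\sum_j\sum_{i\in H_j}\xi(i,A_j)\le\sum_{i\in S^*}\mathbb E[\xi(i,B\cup\{i\})\mid i\notin B].\tag{9}$$
We will also use that $\mathbb P[i\notin B]\ge\frac12$, and that $\|\mathbf s(B\cup\{i\})-\mathbf s(B)\|\le\sqrt2$ by Lemma 2.

To bound $V$, we first average over the rounding. By Lemma 1, the expectation of $D_j^2$ given the samples is at most $2\|\mathbf s_j-\bar{\mathbf s}\|^2+8k$. For $A_j=B\cup\{i\}$ this is at most $4\|\mathbf s(B)-\bar{\mathbf s}\|^2+8+8k$, and the denominator of $\omega_j$ equals $|S^*\setminus B|$. Hence (9) and Lemma 3 give
$$\mathbb E[V]\le2\,\mathbb E\sum_{i\in S^*\setminus B}\frac{4\|\mathbf s(B)-\bar{\mathbf s}\|^2+8+8k}{|S^*\setminus B|}\le2(16k+8)\le48k.$$

To bound $T$, note that $\sum_{i\in S^*}|\langle\mathbf a,\mathbf v_i\rangle|\le\|\mathbf a\|\sqrt F$ for every vector $\mathbf a$. This follows from (1), with $w_i$ the sign of $\langle\mathbf a,\mathbf v_i\rangle$. By (9) and Lemma 3,
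$$\mathbb E[T]\le\sqrt2\,k+2\,\mathbb E\sum_{i\in S^*}|\langle\mathbf s(B)-\bar{\mathbf s},\mathbf v_i\rangle|\le\sqrt2\,k+2\sqrt{2kF}\le5\sqrt{kF}.$$
The claim about $Z_\gamma$ follows from Jensen's inequality, $Z_\gamma\ge0$ and $\mathbb P[\mathcal C]\ge\frac12$. $\square$

**Proof of Theorem 2** For part 1 we may assume $R\ne\emptyset$, as before. From (4), (1) and $\|\bar{\mathbf s}\|\le k$ we obtain
$$\Delta\le2\langle\bar{\mathbf s},\mathbf v(R)\rangle+2T\le2k\sqrt F+2T.$$
Hence $|\Delta|\le c(S^*)+2k\sqrt F+2T$, and (5) gives $f(\mathbf x)\le2F+2k\sqrt F+2Z_1$. Lemma 4 and (2) yield the first bound. The second follows from $k\sqrt F\le\sqrt k\,F$.

For part 2, fix a unit vector $\mathbf e$ and take the following items under cosine similarity:

- $k-\beta$ items with $c_i=0$, each orthogonal to all other items;
- $\beta$ hidden items with $c_i=0$, all positive multiples of $\mathbf e$;
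- $n-k$ decoys $\frac12\mathbf e+\frac{\sqrt3}2\mathbf p_i$ with $c_i=k/4$, where the $\mathbf p_i$ are private orthogonal unit vectors.

The $k$ non-decoys cost $\beta(\beta-1)$. With probability at least $1-m(kr/n)^2$, no sample contains two of them.

Consider a sample $A$ with one hidden item and $r-1$ decoys, and give each decoy the weight $k/(r-1)$. At this point the partial derivative of $f$ equals $k$ for the hidden item, while for every decoy it equals
$$2\Big(\frac k4+\frac{3k}{4(r-1)}\Big)+\frac k4<k,$$
because $r\ge8$. The point is therefore optimal, and these derivatives are the scores in $A$. The scores are the same at every minimizer, and every minimizer has the least total score in $P_A$. So every minimizer gives the hidden item weight zero, and the item is discarded.

Thus, with the stated probability, $U$ contains no hidden item. Every $k$-subset of $U$ then includes at least $\beta$ decoys and costs at least $\beta k/4$. $\square$

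## References

- Ageev AA, Sviridenko MI (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J Comb Optim* 8(3):307–328
- Assadi S, Khanna S (2017) Randomized composable coresets for matching and vertex cover. In: SPAA
- Barbosa R, Ene A, Nguyen HL, Ward J (2015) The power of randomization: distributed submodular maximization on massive datasets. In: ICML
- Borodin A, Jain A, Lee HC, Ye Y (2017) Max-sum diversification, monotone submodular functions, and dynamic updates. *ACM Trans Algorithms* 13(3):1–25
- Böther M, Sebastian A, Awasthi P, Klimovic A, Ramalingam S (2024) On distributed larger-than-memory subset selection with pairwise submodular functions. arXiv:2402.16442
- Bousquet O, Elisseeff A (2002) Stability and generalization. *J Mach Learn Res* 2:499–526
- Correa JR, Schulz AS, Stier-Moses NE (2008) A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econ Behav* 64(2):457–469
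- Diaconis P, Shahshahani M (1987) Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J Math Anal* 18(1):208–218
- Efron B (1965) Increasing properties of Pólya frequency functions. *Ann Math Stat* 36(1):272–279
- Efron B, Stein C (1981) The jackknife estimate of variance. *Ann Stat* 9(3):586–596
- Epasto A, Mirrokni V, Zadimoghaddam M (2019) Scalable diversity maximization via small-size composable core-sets. In: SPAA
- Ghadiri M, Schmidt M (2019) Distributed maximization of submodular plus diversity functions for multi-label feature selection on huge datasets. In: AISTATS
- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J Am Stat Assoc* 58(301):13–30
- Indyk P, Mahabadi S, Mahdian M, Mirrokni VS (2014) Composable core-sets for diversity and coverage maximization. In: PODS, pp 100–108
- Indyk P, Mahabadi S, Oveis Gharan S, Rezaei A (2020) Composable core-sets for determinant maximization problems via spectral spanners. In: SODA
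- Mirrokni V, Zadimoghaddam M (2015) Randomized composable core-sets for distributed submodular maximization. In: STOC
- Mirzasoleiman B, Karbasi A, Sarkar R, Krause A (2016) Distributed submodular maximization. *J Mach Learn Res* 17
- Ordozgoiti B, Mahadevan A, Matakos A, Gionis A (2022) Provable randomized rounding for minimum-similarity diversification. *Data Min Knowl Discov* 36:709–738
- Roughgarden T, Tardos É (2002) How bad is selfish routing? *J ACM* 49(2):236–259
- Srinivasan A (2001) Distributions on level-sets with applications to approximation algorithms. In: FOCS, pp 588–597
- Strassen V (1965) The existence of probability measures with given marginals. *Ann Math Stat* 36(2):423–439
- Zadeh SA, Ghadiri M, Mirrokni V, Zadimoghaddam M (2017) Scalable feature selection via distributed diversity maximization. In: AAAI
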